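# Schrödinger-Föllmer Sampler: Convexity Survives Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger-Föllmer sampler (SFS) draws from an unnormalized distribution by simulating a diffusion whose drift is estimated from $m$ Gaussian samples at each step. By Prékopa's theorem, the exact potential of this diffusion inherits convexity from the target. We ask whether the mean potential followed by the Monte Carlo sampler does too. It does, for every $m$ and with the same constant. The reason is a Prékopa-Leindler inequality for the expected logarithm of an importance sampling estimator. Under mild regularity, this inequality holds for all $m$ exactly when the proposal is a convex measure in the sense of Borell. For a class of multimodal targets we also bound the curvature independently of $m$ and of the dimension. It follows that SFS with fixed $m$ converges at first order in the step size, and that for strongly log-concave targets its limit satisfies the log-Sobolev inequality with the Bakry-Émery constant of the target. We bound the remaining bias without assuming that the density ratio is bounded below. For normal targets in high dimension, we prove a sharp threshold for accuracy, where $\log m$ equals the relative entropy of the target.

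**KEY WORDS**: Convex measure, Euler-Maruyama discretization, Importance sampling, Log-Sobolev inequality, Prékopa-Leindler inequality.

## 1 Introduction

Many guarantees for sampling from a density $\mu\propto e^{-V}$ on $\mathbb R^p$ rest on convexity. For the Langevin algorithm the relevant function is $V$ itself. The Schrödinger-Föllmer sampler (SFS) of Huang et al. (2021) is based instead on the diffusion

$$
dX_t=-\nabla_xU(X_t,t)\,dt+dB_t,\quad X_0=0,\qquad U(x,t)=-\log \mathbb E\,g(x+\sqrt{1-t}\,Z), \tag{1.1}
$$

where $g(x)=\exp(-V(x)+\|x\|^2/2)$ and $Z\sim N(0,\mathbf I_p)$. This process satisfies $X_1\sim\mu$. Convexity passes from $V$ to $U$ because marginals of log-concave functions are log-concave (Prékopa, 1973).

The expectation in (1.1) is rarely available. SFS replaces it by an average over $m$ draws and differentiates the logarithm of that average. When the draws are renewed at each step, their fluctuations average out over many steps, and the sampler follows the potential

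$$
U_m(x,t)=-\mathbb E\log\Big(\frac1m\sum_{j=1}^m g(x+\sqrt{1-t}\,Z_j)\Big). \tag{1.2}
$$

Prékopa's theorem does not apply to (1.2). For given draws, the function being averaged can have negative curvature of order $p$, even when $\mu$ is normal.

Existing analyses of this algorithm treat it as a small perturbation of (1.1), and assume that $g$ is bounded away from zero. That assumption fails whenever $U$ is strongly convex. Indeed, Theorems 4.2 and 4.3 of Huang et al. (2021) assume both properties, but their strong convexity condition (C4), taken at $t=1$, forces $g(x)\to0$ as $\|x\|\to\infty$. Moreover, $U_m$ need not be close to $U$ until $m$ is exponentially large in $p$.

We therefore ask whether $U_m$ is convex in its own right, including when $m$ is far too small for the average to be accurate. We obtain three groups of results.

(i) We prove that the Prékopa-Leindler inequality remains true when each log-integral is replaced by the expected logarithm of an $m$-sample importance sampling estimate. We also characterize the proposals for which this holds (Theorem 4.1).

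(ii) For smooth $V$ with $\nabla^2V\succeq\alpha\mathbf I_p$, we deduce that
$$
\nabla_x^2U_m(x,t)\succeq\frac{\alpha-1}{t+\alpha(1-t)}\,\mathbf I_p\qquad\text{for every } m\ge1 .
$$
This is the optimal bound for the exact potential. For a class of targets that includes Gaussian mixtures with a common covariance, we obtain a curvature bound free of $m$ and $p$ (Theorem 4.2).

(iii) We show that $K$ steps of SFS approximate a law $\mu_m$ at rate $1/K$ in $W_2$, and that $\mu_m$ satisfies a log-Sobolev inequality uniformly in $m$ (Theorems 4.3 and 4.4). We then bound the distance from $\mu_m$ to $\mu$, and show that the resulting sample size is sharp in the exponent (Theorems 4.5 and 4.6).

Section 2 describes the sampler and our assumptions. Section 3 uses a normal target to compare several drift estimators. Section 4 states the theorems, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in Appendix A.

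We write $\gamma=N(0,\mathbf I_p)$ and $\tau=1-t$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|X\|_{L_r}=(\mathbb E\|X\|^r)^{1/r}$, and $W_r$ is the Wasserstein distance of order $r$. Gradients, Hessians and Laplacians act on the space variable.

## 2 Schrödinger-Föllmer sampler

### 2.1 Background on Schrödinger-Föllmer diffusion

Let $f=d\mu/d\gamma$, which is proportional to $g$. Put $H=-\log g$, $Q_\tau f(x)=\mathbb Ef(x+\sqrt\tau Z)$ and $b=-\nabla U$.

Reweight Wiener measure by the value of $f$ at the endpoint of the path. Under the new law, the canonical process $X$ solves (1.1) for some Brownian motion $B$ (Föllmer, 1985; Lehec, 2013). For $0<t<1$, the law of $X_t$ has density $Q_\tau f$ with respect to $N(0,t\mathbf I_p)$. Given $X_t=x$, the law of $X_1$ has density $f/Q_\tau f(x)$ with respect to $N(x,\tau\mathbf I_p)$.

We assume that $V\in C^2(\mathbb R^p)$ and that, for some $L\ge0$, $\alpha>0$ and $\beta\ge0$,

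$$
\|\nabla^2V(x)-\mathbf I_p\|\le L,\qquad x\in\mathbb R^p, \tag{A1}
$$

$$
V\Big(\frac{y+z}2\Big)\le\frac{V(y)+V(z)}2-\frac\alpha8\|y-z\|^2+\beta,\qquad y,z\in\mathbb R^p. \tag{A2}
$$

The letter $C$ denotes constants that depend only on $(L,\alpha,\beta)$. We also set

$$
\alpha_0=\min(\alpha,1),\qquad a(t)=t+\alpha(1-t),\qquad\lambda(t)=\frac{\alpha-1}{a(t)},\qquad\Lambda=L+\frac{(4\beta+2)L^2}{\alpha_0}.
$$

**Remark 2.1.**

(i) Condition (A2) with $\beta=0$ says that $\nabla^2V\succeq\alpha\mathbf I_p$. An example is Bayesian logistic regression with a normal prior.

(ii) If $V$ is the sum of a $2\alpha$-strongly convex function and an $\ell$-Lipschitz function, then (A2) holds with $\beta=\ell^2/(2\alpha)$. Hence (A1) and (A2) hold for finite Gaussian mixtures with a common covariance, with constants determined by the extreme eigenvalues of the covariance and the largest norm of a mean. They also hold if $g\in C^2$ is bounded away from zero and $g,\nabla g$ are Lipschitz.

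(iii) Under (A2), $\int f^\rho d\gamma<\infty$ for every $\rho>1$ with $\rho(1-\alpha)<1$. If $\alpha>1$, then $f$ is bounded.

### 2.2 SFS with Monte Carlo drift

Let $Z_1,\dots,Z_m$ be independent with law $\gamma$, and write

$$
y_j=x+\sqrt\tau Z_j,\qquad w_j=\frac{g(y_j)}{\sum_ig(y_i)},\qquad\zeta_j=\nabla H(y_j).
$$

The gradient form of the drift estimator of Huang et al. (2021) is

$$
\tilde b_m(x,t)=\frac{\sum_j\nabla g(y_j)}{\sum_jg(y_j)}=-\sum_{j=1}^mw_j\zeta_j. \tag{2.1}
$$

We study their Algorithm 2 with this estimator and with new draws at each step, as in Wang and Zhang (2026).

> **Algorithm 1** (SFS with Monte Carlo drift)
>
> 1. Given $V,m,K$, set $s=1/K$, $t_k=ks$ and $\widetilde Y_{t_0}=0$.
> 2. For $k=0,\dots,K-1$, draw new independent $Z_1,\dots,Z_m,\epsilon_{k+1}\sim\gamma$ and set
> $$\widetilde Y_{t_{k+1}}=\widetilde Y_{t_k}+s\,\tilde b_m(\widetilde Y_{t_k},t_k)+\sqrt s\,\epsilon_{k+1}.$$
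> 3. Return $\widetilde Y_{t_K}$.

For a real function $\varphi$, let $\mathrm{Var}_w(\varphi)$ be its variance under the random measure $\sum_jw_j\delta_{y_j}$.

**Proposition 2.1.** *Assume (A1). The mean drift $b_m=\mathbb E\tilde b_m$ is continuous and equals $-\nabla U_m$. For every $v\in\mathbb R^p$,*

$$
v^\top\nabla^2U_m\,v=\mathbb E\sum_jw_j\,v^\top\nabla^2H(y_j)v-\mathbb E\,\mathrm{Var}_w(v^\top\nabla H). \tag{2.2}
$$

*On $\mathbb R^p\times[0,1)$, the function $U_m$ is smooth and satisfies*

$$
\Big(\partial_t+\frac12\Delta\Big)U_m=\frac12R_m,\qquad R_m=\mathbb E\sum_{i\ne j}w_iw_j\,\zeta_i^\top\zeta_j. \tag{2.3}
$$

Theorem 4.2 shows that $b_m$ is Lipschitz in $x$, uniformly in $t$. Hence

$$
dX^{m}_t=b_m(X^{m}_t,t)\,dt+dB_t,\qquad X_0^{m}=0, \tag{2.4}
$$

has a unique strong solution. We write $\mu_m=\mathrm{Law}(X_1^{m})$.

## 3 Comparison of drift estimators

In this section $\mu=N(0,\mathbf I_p/\alpha)$ with $A=\alpha-1>0$. Then $g(x)=e^{-A\|x\|^2/2}$ and $\nabla^2U=\lambda(t)\mathbf I_p$.

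### 3.1 Normal target: the gradient estimator

For $m=1$ we have $b_1(x,t)=-Ax$. Thus $\mu_1$ is normal, with coordinate variance $(1-e^{-2A})/(2A)<1/\alpha$.

For $m=2$ and given draws, the Hessian of $-\log(g(y_1)+g(y_2))$ is

$$
A\,\mathbf I_p-A^2\tau\,w_1w_2\,(Z_1-Z_2)(Z_1-Z_2)^\top .
$$

Where $w_1=w_2$, its least eigenvalue is typically about $A-A^2\tau p/2$. So the convexity of $U_m$ cannot be proved one realization at a time.

### 3.2 Normal target: antithetic and Stein estimators

Take $m=2$ with the antithetic choice $Z_2=-Z_1$. Up to an additive constant, the mean potential becomes

$$
\frac A2\|x\|^2-\mathbb E\log\cosh(A\sqrt\tau\,x^\top Z_1).
$$

Its Hessian at the origin is $A(1-A\tau)\mathbf I_p$. When $A\tau>1$, the mean drift repels the sampler from the only mode of the target. Independence of the draws therefore matters.

Huang et al. (2021) also propose the Stein form $\sum_jw_jZ_j/\sqrt\tau$. For a unit vector $v$ we have $\mathbb E\max_jv^\top Z_j\le\sqrt{2\log m}$, so the mean of this estimator has norm at most $\sqrt{2\log m/\tau}$. Being bounded in $x$, it cannot come from a strongly convex potential. A diffusion with this drift ends within distance $2\sqrt{2\log m}$ of $B_1$. For every finite $m$, its tails are thus too heavy for the log-Sobolev inequality satisfied by $\mu$.

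## 4 Theoretical properties

### 4.1 A Prékopa-Leindler inequality for Monte Carlo averages

Let $q$ be a positive probability density on $\mathbb R^n$, and let $\xi_1,\dots,\xi_m$ be independent draws from $q$. For a positive integrable function $F$, define

$$
\mathcal L_m(F)=\mathbb E\log\Big(\frac1m\sum_{j=1}^m\frac{F(\xi_j)}{q(\xi_j)}\Big)\in\Big[-\infty,\ \log\int F\Big].
$$

Consider $\theta\in(0,1)$ and positive integrable functions $F_0,F_1,F_\theta$ such that

$$
F_\theta\big((1-\theta)y+\theta z\big)\ge F_0(y)^{1-\theta}F_1(z)^\theta,\qquad y,z\in\mathbb R^n. \tag{4.1}
$$

The Prékopa-Leindler inequality states that $\log\int F_\theta\ge(1-\theta)\log\int F_0+\theta\log\int F_1$.

**Theorem 4.1.**

*(i) If $q^{-1/n}$ is convex, then for every $m\ge1$, condition (4.1) implies*

$$
\mathcal L_m(F_\theta)\ge(1-\theta)\mathcal L_m(F_0)+\theta\mathcal L_m(F_1). \tag{4.2}
$$

*In particular, if $F(x,z)>0$ is jointly log-concave and is integrable in $z$, then $x\mapsto\mathcal L_m(F(x,\cdot))$ is concave.*

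*(ii) Conversely, let $q$ be continuous and bounded, with finite first moment. If (4.1) implies (4.2) for infinitely many $m$, then $q^{-1/n}$ is convex.*

**Remark 4.1.** Densities with $q^{-1/n}$ convex define the convex measures of Borell (1975). They include the positive log-concave densities and all Student densities. The weight $F/q$ need not be log-concave or have finite variance.

**Remark 4.2.** Take $F(x,z)=\pi(x+z)$, where $\pi$ is a positive log-concave unnormalized posterior. Then $\mathcal L_m$ is the importance weighted variational bound of Burda et al. (2016) for the location family generated by $q$. For $q$ as in part (i), that bound is concave in the location for every $m$.

### 4.2 Curvature of the Monte Carlo potential

**Theorem 4.2.** *Assume (A1) and (A2), and let $m\ge1$, $x\in\mathbb R^p$ and $t\in[0,1]$.*

*(i) If $\beta=0$, then $\lambda(t)\mathbf I_p\preceq\nabla^2U_m(x,t)\preceq L\,\mathbf I_p$.*

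*(ii) For any $\beta\ge0$, we have $-\Lambda\mathbf I_p\preceq\nabla^2U_m(x,t)\preceq L\,\mathbf I_p$.*

**Remark 4.3.** Suppose $U(\cdot,t)$ is $M$-strongly convex for all $t$, which is condition (C4) of Huang et al. (2021). Taking $t=1$ gives $\beta=0$ and $\alpha=1+M$. Hence every $U_m$ satisfies (C4) with constant $M/(1+M)$.

The bound $\lambda(t)$ cannot be improved uniformly in $m$. For $\mu=N(0,\mathbf I_p/\alpha)$ we have $\nabla^2U=\lambda(t)\mathbf I_p$, and $U_m\to U$ pointwise as $m\to\infty$.

### 4.3 Error bounds for SFS with a fixed sample size

**Theorem 4.3.** *Under (A1) and (A2), for all $m,K\ge1$,*

$$
W_2\big(\mathrm{Law}(\widetilde Y_{t_K}),\mu_m\big)\le\frac{Cd}K,\qquad d=p+\log m+\|\nabla V(0)\|^2.
$$

**Remark 4.4.** The rate is of first order although $V$ has only two derivatives. Nothing is assumed about the accuracy of the drift estimator, and the weights $w_j$ may be highly degenerate.

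**Theorem 4.4.** *Assume (A1) and (A2). Put $\sigma^2=1/\alpha$ if $\beta=0$, and $\sigma^2=e^{2\Lambda}$ otherwise. For every $m\ge1$ and every bounded $h\in C^1(\mathbb R^p)$ with bounded gradient,*

$$
\int h^2\log h^2\,d\mu_m-\int h^2d\mu_m\,\log\int h^2d\mu_m\le2\sigma^2\int\|\nabla h\|^2d\mu_m .
$$

*Moreover, $\mathrm{Cov}(\mu_m)\preceq\sigma^2\mathbf I_p$.*

**Remark 4.5.** For $\beta=0$, this is the constant that the Bakry-Émery criterion gives for $\mu$ itself. In particular, for an isotropic normal target, Monte Carlo error never increases the variance in the limit of small steps.

### 4.4 The number of Monte Carlo samples

For $1<\rho<\infty$, let $D_\rho=(\rho-1)^{-1}\log\int f^\rho d\gamma$ be the Rényi divergence of $\mu$ from $\gamma$. Let $D_\infty=\log\sup f$.

**Theorem 4.5.** *Assume (A1) and (A2), and let $m\ge1$ and $r\ge1$. Put $\Gamma=1/\alpha_0$ if $\beta=0$, and $\Gamma=e^\Lambda$ otherwise.*

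*(i) For $\rho\in(1,\infty]$ and $\vartheta=1-1/\rho$,*

$$
W_r(\mu_m,\mu)\le4L\Gamma\sqrt{\log(m+1)+r/\vartheta}\,\Big(\frac{e^{D_\rho}}m\Big)^{\vartheta/r}.
$$

*(ii) If $\log g$ is $\ell$-Lipschitz, then*

$$
W_r(\mu_m,\mu)\le4L\Gamma e^{2\ell^2}\,\frac{\sqrt{\log(m+1)+1}}m .
$$

**Remark 4.6.** By Remark 2.1(iii), part (i) always gives a polynomial rate in $m$. Under (A1) and (C4), it combines with Theorem 4.3 to give

$$
W_2\big(\mathrm{Law}(\widetilde Y_{t_K}),\mu\big)\le\frac{Cd}K+4L\sqrt{\frac{(2+\log(m+1))\sup f}m}.
$$

Suppose instead that $g\in C^2$ is bounded away from zero and that $g,\nabla g$ are Lipschitz. Then part (ii) gives

$$
W_2\big(\mathrm{Law}(\widetilde Y_{t_K}),\mu\big)=\mathcal O\Big(\frac{p+\log m}K+\frac{\sqrt{\log(m+1)}}m\Big).
$$

The best previous $W_2$ bound known to us for this algorithm is $\mathcal O(p/K+\sqrt{p/m})$ (Wang and Zhang, 2025). Up to logarithms, our Monte Carlo term has twice the order in $m$ and does not depend on $p$.

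Let $\mathcal I(y)=(y-1-\log y)/2$. The relative entropy of $N(0,\mathbf I_p/\alpha)$ with respect to $\gamma$ is $p\,\mathcal I(1/\alpha)$.

**Theorem 4.6.** *Fix $\alpha>1$ and let $\mu=N(0,\mathbf I_p/\alpha)$. Suppose that $p\to\infty$, $K/p\to\infty$ and $p^{-1}\log m\to c\in[0,\infty)$.*

*(i) If $c>\mathcal I(1/\alpha)$, then $W_2(\mathrm{Law}(\widetilde Y_{t_K}),\mu)\to0$.*

*(ii) If $c<\mathcal I(1/\alpha)$, then $\liminf p^{-1/2}\,W_2(\mathrm{Law}(\widetilde Y_{t_K}),\mu)>0$.*

**Remark 4.7.** These targets satisfy (C4) and are perfectly conditioned. Even so, no polynomial number of inner samples makes Algorithm 1 accurate for them.

## 5 Related work

The perturbative analysis of Algorithm 1 begins with Huang et al. (2021) and Jiao et al. (2021). Wang and Zhang (2025) obtained first order in the step size, and Lin et al. (2026) obtained a higher order with a Runge-Kutta scheme. Wang and Zhang (2026) proved the total variation bound $\mathcal O(p\log K/K+p/m)$, so a $1/m$ rate was already known in that metric. These bounds require $g$ to be Lipschitz and bounded away from zero.

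Two papers treat Stein-type estimators without that requirement. Ren et al. (2026) consider strongly log-concave targets under a mean-square condition on the drift error. Vacher et al. (2025) prove polynomial complexity in fixed dimension for a reverse Ornstein-Uhlenbeck diffusion. Both compare the estimated drift with the exact one.

For the exact drift, the contraction property behind Theorem 4.4 is due to Mikulincer and Shenfeld (2024). For $m=1$, the concavity in Remark 4.2 is familiar in variational inference (Challis and Barber, 2013). We are not aware of an earlier version of Theorem 4.1 for $1<m<\infty$. The stochastic Prékopa-Leindler inequality of Pivovarov and Rebollo Bueno (2021) is a different statement, about rearrangements of random log-concave hulls.

Our proofs borrow several ideas.

- Writing a log-sum as an expected extremum is the Gumbel-max device (Hazan and Jaakkola, 2012; Maddison et al., 2014).
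- Deriving convexity of quantiles from concavity of measures comes from chance-constrained programming (Prékopa, 1971).
- The concentration step in Lemma A.2 follows Maurey (1991).
- Lemma A.4, and its use to absorb gradient noise at first order, are known in closely related forms (Paulin and Whalley, 2026; Xiong and Rao, 2026).
- Theorem 4.6 is an analogue for SFS of the importance sampling threshold of Chatterjee and Diaconis (2018). Its proof uses the usual fractional moment bound for the random energy model of Derrida (1981).

## 6 Conclusion

Replacing the expectation in the Schrödinger-Föllmer potential by an average of independent draws loses no convexity in the mean. This follows from a finite-sample Prékopa-Leindler inequality. As a result, the stability of SFS does not depend on the accuracy of its drift estimator. The step size controls the distance to $\mu_m$, and the size of $m$ relative to a divergence of the target controls the distance from $\mu_m$ to $\mu$.

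We leave some questions open. The constant in Theorem 4.3, as proved, is exponential in $\Lambda$, and we do not know whether the factor $p$ can be reduced to $\sqrt p$. The lower bound in Theorem 4.6 is proved only for isotropic normal targets.

## A Appendix

### A.1 Proofs of Remark 2.1 and Proposition 2.1

**Proof of Remark 2.1.** Part (i) is the midpoint characterization of strong convexity.

For part (ii), put $u=\|y-z\|$. The Lipschitz term adds at most $\ell u/2\le\alpha u^2/8+\ell^2/(2\alpha)$ to the midpoint inequality, which gives (A2). For a mixture with covariance $\Sigma$ and means $x_i$, the function $\frac12x^\top\Sigma^{-1}x-V(x)$ is a log-sum-exp of affine functions with slopes $\Sigma^{-1}x_i$. Its gradient and Hessian are bounded by $\ell$ and $\ell^2$, where $\ell=\max_i\|\Sigma^{-1}x_i\|$. In the last example, $\log g$ has bounded first and second derivatives.

For part (iii), put $\tilde V(y)=V(y)-V(0)-\alpha\|y\|^2/2-2\beta$. Applying (A2) to $2y$ and $0$ gives $\tilde V(2y)\ge2\tilde V(y)$. Since $\tilde V$ is bounded on the unit ball, iteration gives $\tilde V(y)\ge-c(1+\|y\|)$ for some finite $c$. Thus $\log f(y)\le(1-\alpha)\|y\|^2/2+c'(1+\|y\|)$, and both claims follow. ∎

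**Proof of Proposition 2.1.** Write $U_m=\mathbb E\Phi(y_1,\dots,y_m)$, where $\Phi=-\log(m^{-1}\sum_jg(y_j))$. With $\nabla_j$ denoting the gradient in $y_j$,

$$
\nabla_j\Phi=w_j\zeta_j,\qquad\nabla_i\nabla_j^\top\Phi=w_iw_j\zeta_i\zeta_j^\top+\mathbf 1_{\{i=j\}}\,w_j\big(\nabla^2H(y_j)-\zeta_j\zeta_j^\top\big).
$$

By (A1), $\Phi$ and these derivatives grow at most quadratically. Differentiation under the expectation gives the claims about $b_m$, and gives (2.2).

For $t<1$, $U_m$ is a Gaussian convolution of $\Phi$ evaluated at $(x,\dots,x)$, so it is smooth. The heat equation gives $\partial_tU_m=-\frac12\mathbb E\sum_j\operatorname{tr}\nabla_j\nabla_j^\top\Phi$, whereas $\Delta U_m=\mathbb E\sum_{i,j}\operatorname{tr}\nabla_i\nabla_j^\top\Phi$. The terms with $i=j$ cancel in (2.3). ∎

### A.2 Preliminary lemma for Theorems 4.1 and 4.2

For $u,v>0$ define

$$
S(u,v)=u\,(1-e^{-v/u}).
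$$

This function behaves like a smooth version of $\min(u,v)$.

**Lemma A.1.** *The function $S$ is increasing in each variable and homogeneous of degree one. In addition:*

*(i) $N_n(u,v)=S(u^{-n},v^{-n})^{-1/n}$ is convex and increasing in each variable, for every integer $n\ge1$.*

*(ii) $S(\sqrt{u_0u_1},\sqrt{v_0v_1})\ge\sqrt{S(u_0,v_0)S(u_1,v_1)}$.*

*Proof.* With $z=v/u$, we have $\partial_uS=1-e^{-z}-ze^{-z}>0$ and $\partial_vS=e^{-z}>0$. Homogeneity is clear. Hence $N_n$ is also increasing and homogeneous of degree one.

(i) We have $N_1(u,v)=v\,k(u/v)$, where

$$
k(z)=\frac z{1-e^{-z}}=\frac z2+\frac z2\coth\frac z2 .
$$

The function $k$ is convex because $(z\coth z)''=2(z\coth z-1)/\sinh^2z\ge0$. Its perspective $N_1$ is therefore convex. Since $N_1$ is also increasing, $N_n(u,v)^n=N_1(u^n,v^n)$ is convex, so $N_n$ has convex sublevel sets. A positive function that is homogeneous of degree one and has convex sublevel sets is convex.

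(ii) We have $\log S(e^y,e^z)=y+\psi(z-y)$, where $\psi(z)=\log(1-\exp(-e^z))$. The derivative $\psi'(z)=e^z/(\exp(e^z)-1)$ is decreasing. Thus $\log S(e^y,e^z)$ is concave in $(y,z)$. ∎

### A.3 Proof of Theorem 4.1

We use the endpoint case of the Borell-Brascamp-Lieb inequality (Borell, 1975; Brascamp and Lieb, 1976). Let $h_0,h_1,h_\theta$ be positive integrable functions on $\mathbb R^n$ with

$$
h_\theta\big((1-\theta)y+\theta z\big)^{-1/n}\le(1-\theta)h_0(y)^{-1/n}+\theta h_1(z)^{-1/n}\quad\text{for all }y,z. \tag{A.1}
$$

Then $\int h_\theta\ge\min(\int h_0,\int h_1)$.

**Part (i).** Let $E_1,\dots,E_m$ be independent standard exponential variables, independent of the $\xi_j$. For $i\in\{0,1,\theta\}$ put

$$
T_i=\min_{j\le m}\frac{E_j\,q(\xi_j)}{F_i(\xi_j)}.
$$

Given the $\xi_j$, the variable $T_i$ is exponential with rate $\sum_jF_i(\xi_j)/q(\xi_j)$. This rate is integrable. Hence the negative part of $\log T_i$ is integrable, and

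$$
\mathbb E\log T_i=\mathbb E\log E_1-\log m-\mathcal L_m(F_i). \tag{A.2}
$$

Unconditionally, $T_i$ is the minimum of $m$ independent variables with distribution function

$$
G_i(u)=\int q\,\big(1-e^{-uF_i/q}\big)=\int S(q,uF_i).
$$

Each $G_i$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,1)$.

Fix $v\in(0,1)$, and set $u_0=G_0^{-1}(v)$, $u_1=G_1^{-1}(v)$ and $u_\theta=u_0^{1-\theta}u_1^\theta$. Let $x=(1-\theta)y+\theta z$. By assumption,

$$
q(x)^{-1/n}\le(1-\theta)q(y)^{-1/n}+\theta q(z)^{-1/n}.
$$

By (4.1) and the inequality of arithmetic and geometric means,

$$
(u_\theta F_\theta(x))^{-1/n}\le(1-\theta)(u_0F_0(y))^{-1/n}+\theta(u_1F_1(z))^{-1/n}.
$$

The functions $h_i=S(q,u_iF_i)$ satisfy $h_i^{-1/n}=N_n(q^{-1/n},(u_iF_i)^{-1/n})$. Lemma A.1(i) and the last two displays therefore give (A.1). It follows that $G_\theta(u_\theta)\ge v$, that is,

$$
\log G_\theta^{-1}(v)\le(1-\theta)\log G_0^{-1}(v)+\theta\log G_1^{-1}(v). \tag{A.3}
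$$

Now let $v$ be the minimum of $m$ independent uniform variables on $(0,1)$. Then $G_i^{-1}(v)$ has the law of $T_i$. Taking expectations in (A.3) and using (A.2) gives (4.2).

**Part (ii).** For $k>0$, the function $F(x,z)=e^{-k\|z-x\|}$ is jointly log-concave. Thus $\mathcal L_m(F(x,\cdot))$ is concave in $x$ for each of the given values of $m$. Since $q$ is bounded and has finite first moment, $\mathbb E|\log q(\xi_1)|<\infty$. With $\phi_m(x)=\mathbb E\min_j\|\xi_j-x\|$, we have

$$
\big|\mathcal L_m(F(x,\cdot))+k\phi_m(x)\big|\le\log m+m\,\mathbb E|\log q(\xi_1)|.
$$

Dividing by $k$ and letting $k\to\infty$ shows that $\phi_m$ is convex. Next,

$$
m^{1/n}\phi_m(x)=\int_0^\infty\mathbb P\big(\|\xi_1-x\|>um^{-1/n}\big)^m\,du .
$$

The integrand tends to $\exp(-v_nq(x)u^n)$, where $v_n$ is the volume of the unit ball. Since $q$ is bounded below on the unit ball about $x$, the integrand is at most $e^{-cu^n}$ for $u\le m^{1/n}$, with $c=c(x)>0$. The remaining range contributes at most

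$$
m^{1/n}\,\mathbb P(\|\xi_1-x\|>1)^{m-1}\,\mathbb E\|\xi_1-x\|\longrightarrow0 .
$$

So $m^{1/n}\phi_m$ converges pointwise to a positive constant multiple of $q^{-1/n}$, which must be convex. ∎

### A.4 Preliminary lemma for Theorem 4.2

**Lemma A.2.** *Assume (A2). For every $m,x,t$ and every $1$-Lipschitz function $\varphi$,*

$$
\mathbb E\,\mathrm{Var}_w(\varphi)\le\frac{4\beta+2}{\alpha_0}.
$$

*Proof.* The left side vanishes if $m=1$ or $t=1$, so assume $m\ge2$ and $t<1$. Let $q$ be the density of $N(x,\tau\mathbf I_p)$. For $u>0$ put

$$
G(u)=\int(1-e^{-ug})\,q,\qquad\eta_u=\frac{(1-e^{-ug})\,q}{G(u)}=\frac{S(q,ugq)}{G(u)}.
$$

*Step 1: reduction to the densities $\eta_u$.* We use the identities

$$
\mathrm{Var}_w(\varphi)=\frac12\sum_{i\ne j}w_iw_j(\varphi(y_i)-\varphi(y_j))^2,\qquad z^{-2}=\int_0^\infty ue^{-uz}du,
$$

with $z=\sum_jg(y_j)$. Since $G'(u)=\int ge^{-ug}q$, independence and Tonelli's theorem give

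$$
\mathbb E\,\mathrm{Var}_w(\varphi)=m(m-1)\int_0^\infty(1-G(u))^{m-2}\,G'(u)\,\Big[\min_{c\in\mathbb R}\int(\varphi-c)^2\,uge^{-ug}q\Big]du .
$$

Because $ze^{-z}\le1-e^{-z}$, the bracket is at most $G(u)\mathrm{Var}_{\eta_u}(\varphi)$. Also $m(m-1)\int_0^1v(1-v)^{m-2}dv=1$. Therefore

$$
\mathbb E\,\mathrm{Var}_w(\varphi)\le\sup_{u>0}\mathrm{Var}_{\eta_u}(\varphi). \tag{A.4}
$$

*Step 2: concentration of $\eta_u$.* Both $h=q$ and $h=ugq$ satisfy

$$
h\Big(\frac{y+z}2\Big)\ge\sqrt{h(y)h(z)}\,\exp\Big(\frac{\alpha_0}8\|y-z\|^2-\beta\Big). \tag{A.5}
$$

For $q$ this follows from $1/\tau\ge1$. For $ugq$ it follows from (A2), since $-\log(gq)-V$ is a quadratic function with Hessian $(1/\tau-1)\mathbf I_p\succeq0$. By the monotonicity and homogeneity of $S$ and Lemma A.1(ii), (A.5) also holds for $h=\eta_u$.

For $c>0$ we have $c\|y-z\|/2-\alpha_0\|y-z\|^2/8\le c^2/(2\alpha_0)$. Hence

$$
\sqrt{e^{c\varphi(y)}\eta_u(y)\,e^{-c\varphi(z)}\eta_u(z)}\le e^{\beta+c^2/(2\alpha_0)}\,\eta_u\Big(\frac{y+z}2\Big).
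$$

Let $Y,Y'$ be independent with density $\eta_u$. The classical Prékopa-Leindler inequality gives

$$
\mathbb E\cosh\big(c(\varphi(Y)-\varphi(Y'))\big)=\mathbb Ee^{c\varphi(Y)}\,\mathbb Ee^{-c\varphi(Y)}\le e^{2\beta+c^2/\alpha_0}.
$$

Since $z\mapsto\cosh\sqrt z$ is convex, the left side is at least $\frac12\exp\big(c\sqrt{2\mathrm{Var}_{\eta_u}(\varphi)}\big)$. Thus

$$
c\sqrt{2\mathrm{Var}_{\eta_u}(\varphi)}\le2\beta+1+c^2/\alpha_0 .
$$

Choose $c^2=\alpha_0(2\beta+1)$ and apply (A.4). ∎

### A.5 Proof of Theorem 4.2

The upper bound follows from (2.2) and $\|\nabla^2H\|\le L$. For a unit vector $v$, the function $v^\top\nabla H$ is $L$-Lipschitz. So (2.2) and Lemma A.2 give the lower bound in (ii).

For (i), fix $t$ and write $a=a(t)$ and $\lambda=\lambda(t)$. Let $q$ be the standard normal density, and set

$$
F(x,z)=g(x+\sqrt\tau z)\,q(z)\,e^{\lambda\|x\|^2/2},\qquad V_0(y)=V(y)-\frac\alpha2\|y\|^2 .
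$$

The function $V_0$ is convex. Using $a=1+(\alpha-1)\tau$ and $\alpha-1-\lambda=a\lambda^2\tau$, we complete the square:

$$
-\log F(x,z)=V_0(x+\sqrt\tau z)+\frac a2\|z+\lambda\sqrt\tau x\|^2+\text{const}.
$$

Hence $F$ is jointly log-concave and integrable in $z$. By Theorem 4.1,

$$
\mathcal L_m(F(x,\cdot))=-U_m(x,t)+\frac\lambda2\|x\|^2
$$

is concave in $x$. ∎

### A.6 Preliminary lemmas for Theorem 4.3

**Lemma A.3.** *Under (A1) and (A2), for $t<1$,*

$$
\|b_m(x,t)\|\le C(\sqrt d+\|x\|),\qquad\|\tilde b_m(x,t)-b_m(x,t)\|_{L_4}\le C\sqrt d,
$$

$$
\big\|(\partial_t+\tfrac12\Delta)b_m(x,t)\big\|\le C(d+\|x\|^2).
$$

*Proof.* Let $Z_*=\max_j\|Z_j\|$ and $\zeta_*=\max_j\|\zeta_j\|$. From $\mathbb Ee^{Z_*^2/4}\le m2^{p/2}$ we get $\|Z_*\|_{L_4}\le C\sqrt d$. We also have $\|\zeta_j-\nabla H(x)\|\le LZ_*$ and $\|\nabla H(x)\|\le\|\nabla V(0)\|+L\|x\|$. These facts give the first two bounds, together with $\|\zeta_*\|_{L_4}\le C(\sqrt d+\|x\|)$.

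By (2.3), $(\partial_t+\frac12\Delta)b_m=-\frac12\nabla R_m$. For a unit vector $v$, put $\chi_j=v^\top\zeta_j-\sum_iw_iv^\top\zeta_i$. The derivatives in $x$ along $v$ satisfy $\partial_vw_j=-w_j\chi_j$ and $\|\partial_v\zeta_j\|\le L$. Hence

$$
|\partial_vR_m|\le2\,\mathbb E\Big[\zeta_*^2\sum_jw_j|\chi_j|\Big]+2L\,\mathbb E\zeta_*\le2\|\zeta_*\|_{L_4}^2\big(\mathbb E\,\mathrm{Var}_w(v^\top\nabla H)\big)^{1/2}+2L\,\mathbb E\zeta_* .
$$

Lemma A.2 bounds the variance factor by $C$. ∎

**Lemma A.4.** *If $\xi$ is centered and independent of $\epsilon\sim\gamma$, then $W_2(\mathrm{Law}(\epsilon+\xi),\gamma)\le9\|\xi\|_{L_4}^2$.*

*Proof.* Let $\xi_1$ be $\xi\mathbf 1_{\{\|\xi\|\le1\}}$ minus its mean. Then $\|\xi_1\|\le2$, $\mathbb E\|\xi_1\|^2\le\mathbb E\|\xi\|^2$ and $\mathbb E\|\xi-\xi_1\|^2\le\mathbb E\|\xi\|^4$. If $\xi_1'$ is an independent copy of $\xi_1$, then

$$
\chi^2\big(\mathrm{Law}(\epsilon+\xi_1)\,\|\,\gamma\big)=\mathbb E\big[e^{\xi_1^\top\xi_1'}-1-\xi_1^\top\xi_1'\big]\le\frac{e^4}2\,\mathbb E\|\xi\|^4 .
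$$

Talagrand's (1996) inequality gives $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)\le2\chi^2(\cdot\|\gamma)$. The triangle inequality now gives the claim with constant $1+e^2<9$. ∎

By Theorem 4.2, the map $P_k(x)=x+sb_m(x,t_k)$ is $(1+s\Lambda)$-Lipschitz.

**Lemma A.5.** *Let $u_k,u_k'$ be square integrable and adapted to a filtration $(\mathcal F_k)$, with $u_0=u_0'$. Suppose that*

$$
u_{k+1}-u_{k+1}'=P_k(u_k)-P_k(u_k')+\mathsf M_k+\mathsf A_k,\qquad\mathbb E[\mathsf M_k\mid\mathcal F_k]=0 .
$$

*Then*

$$
\|u_K-u_K'\|_{L_2}\le e^\Lambda\Big[\Big(\sum_k\|\mathsf M_k\|_{L_2}^2\Big)^{1/2}+\sum_k\|\mathsf A_k\|_{L_2}\Big].
$$

*Proof.* Put $e_k=(1+s\Lambda)^{-k}\|u_k-u_k'\|_{L_2}$. Since $\mathsf M_k$ is orthogonal to $P_k(u_k)-P_k(u_k')$,

$$
e_{k+1}\le(e_k^2+\|\mathsf M_k\|_{L_2}^2)^{1/2}+\|\mathsf A_k\|_{L_2}.
$$

The claim follows by induction, using $((y+z)^2+c^2)^{1/2}\le(y^2+c^2)^{1/2}+z$ for $y,z\ge0$. ∎

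### A.7 Proof of Theorem 4.3

We compare both laws with the Euler scheme for the mean drift,

$$
\bar Y_{k+1}=P_k(\bar Y_k)+\sqrt s\,\epsilon_{k+1}',\qquad\bar Y_0=0, \tag{A.6}
$$

where the $\epsilon_k'$ are independent with law $\gamma$.

*Step 1: comparison with (2.4).* Take $\sqrt s\,\epsilon_{k+1}'=B_{t_{k+1}}-B_{t_k}$. Lemma A.3 and Gronwall's inequality give $\sup_t\|X_t^{m}\|_{L_4}\le C\sqrt d$. For $t_k\le t<1$, Itô's formula gives

$$
b_m(X_t^{m},t)-b_m(X^{m}_{t_k},t_k)=\int_{t_k}^tJ_u\,du+\int_{t_k}^t\nabla b_m(X_u^{m},u)\,dB_u,
$$

where $J_u=[(\partial_t+\frac12\Delta)b_m+(\nabla b_m)b_m](X_u^{m},u)$. By Lemma A.3 and Theorem 4.2, $\|J_u\|_{L_2}\le Cd$, and the Frobenius norm of $\nabla b_m$ is at most $\Lambda\sqrt p$.

Integrate the two terms on the right over $t\in[t_k,t_{k+1})$, and call the results $\mathsf A_k$ and $\mathsf M_k$. Then $\mathsf M_k$ is conditionally centered, and

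$$
\|\mathsf A_k\|_{L_2}\le Cds^2,\qquad\|\mathsf M_k\|_{L_2}\le\Lambda\sqrt p\,s^{3/2}.
$$

Lemma A.5 yields

$$
\|X_1^{m}-\bar Y_K\|_{L_2}\le Cds. \tag{A.7}
$$

*Step 2: comparison with Algorithm 1.* Given the past and $\widetilde Y_{t_k}=y$, we have

$$
\widetilde Y_{t_{k+1}}=P_k(y)+\sqrt s\,(\epsilon_{k+1}+\xi_k),\qquad\xi_k=\sqrt s\,\big(\tilde b_m(y,t_k)-b_m(y,t_k)\big).
$$

The vector $\xi_k$ is centered and independent of $\epsilon_{k+1}$. By Lemmas A.3 and A.4, we can couple $\epsilon_{k+1}+\xi_k$ with some $\epsilon_{k+1}'\sim\gamma$ at conditional $L_2$ distance at most $Cds$. Optimal couplings can be chosen measurably in $y$ (Villani, 2009, Corollary 5.22).

Each $\epsilon_{k+1}'$ has conditional law $\gamma$, so these vectors are independent and drive a copy of (A.6). Apply Lemma A.5 with $\mathsf A_k=0$ and $\mathsf M_k=\sqrt s(\epsilon_{k+1}+\xi_k-\epsilon_{k+1}')$. This gives $\|\widetilde Y_{t_K}-\bar Y_K\|_{L_2}\le Cds$. The theorem follows from this bound, (A.7) and the triangle inequality for $W_2$. ∎

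### A.8 Proof of Theorem 4.4

Regard $\bar Y_K$ as a function of $(\epsilon_1',\dots,\epsilon_K')\in\mathbb R^{pK}$, and let $\sigma_K$ be its Lipschitz constant. By the Cauchy-Schwarz inequality,

$$
\sigma_K^2\le s\sum_{k=1}^K\ \prod_{i=k}^{K-1}\mathrm{Lip}(P_i)^2\le e^{2\Lambda}.
$$

Suppose that $\beta=0$ and $sL\le1$. By Theorem 4.2(i), the symmetric matrix $\nabla P_i$ has its eigenvalues in $[0,1-s\lambda(t_i)]$. Since $1-s\lambda(t_i)=a(t_{i+1})/a(t_i)$ and $a(1)=1$, the product telescopes:

$$
\sigma_K^2\le s\sum_{k=1}^Ka(t_k)^{-2}\longrightarrow\int_0^1a(t)^{-2}dt=\frac1\alpha .
$$

The standard normal law satisfies the log-Sobolev inequality with $\sigma^2=1$ (Gross, 1975), and the Poincaré inequality with constant one. Hence its Lipschitz image $\mathrm{Law}(\bar Y_K)$ satisfies both claims of the theorem with $\sigma_K^2$ in place of $\sigma^2$. By (A.7), this law converges to $\mu_m$ in $W_2$ as $K\to\infty$, and both claims pass to the limit. ∎

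### A.9 Proof of Theorem 4.5

*Step 1: the bias at one point.* Fix $x$ and $0<t<1$. Put $q=N(x,\tau\mathbf I_p)$, $\omega=f/Q_\tau f(x)$ and $\pi=\omega q$. For $\theta\in(0,1]$ we claim that

$$
\|b(x,t)-b_m(x,t)\|\le4L\sqrt{\log(m+1)+1/\theta}\ \Psi_\theta(x,t),\qquad\Psi_\theta=\int\Big(\frac\omega m\Big)^\theta d\pi. \tag{A.8}
$$

We have $b=-\int\nabla H\,d\pi$ and $b_m=-\int\nabla H\,d\pi_m$, where $\pi_m=\mathbb E\sum_jw_j\delta_{y_j}$. By symmetry and Jensen's inequality,

$$
m\ge\frac{d\pi_m}{dq}(y)=\mathbb E\frac{m\,\omega(y)}{\omega(y)+\sum_{j\ge2}\omega(y_j)}\ge\frac{m\,\omega(y)}{\omega(y)+m}.
$$

So the measure $\nu=\frac{m\omega}{\omega+m}q$ lies below both $\pi_m$ and $\pi$. Its missing mass is $\delta=\int\frac{\omega^2}{\omega+m}dq$, and

$$
\frac1{m+1}\le\delta\le\Psi_\theta .
$$

The lower bound is Jensen's inequality. The upper bound uses $z/(1+z)\le z^\theta$.

Define probability measures $\nu_1=(\pi_m-\nu)/\delta$ and $\nu_2=(\pi-\nu)/\delta$. Their densities with respect to $q$ are at most $m/\delta$ and $\omega/\delta$, respectively. Since $\log z\le z^\theta/\theta$ and $\nu_2\le\pi/\delta$,

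$$
\mathrm{KL}(\nu_i\|q)\le2\log(m+1)+\frac{\Psi_\theta}{\theta\delta},\qquad i=1,2 .
$$

Talagrand's inequality gives $W_1(\nu_i,q)\le\sqrt{2\tau\,\mathrm{KL}(\nu_i\|q)}$. Using $\tau\le1$ and $\delta\le\Psi_\theta$, we obtain

$$
\delta\,W_1(\nu_i,q)\le2\Psi_\theta\sqrt{\log(m+1)+1/\theta}.
$$

Finally, $\nabla H$ is $L$-Lipschitz, so $\|b-b_m\|\le L\delta\,[W_1(\nu_1,q)+W_1(\nu_2,q)]$. This proves (A.8).

*Step 2: propagation.* Drive (2.4) by the Brownian motion of the exact process $X$. Then $X_t-X_t^{m}$ is absolutely continuous, with derivative

$$
[b_m(X_t,t)-b_m(X_t^{m},t)]+(b-b_m)(X_t,t).
$$

Apply Gronwall's inequality with the lower curvature bound of Theorem 4.2. In the case $\beta=0$, note that $\exp(-\int_t^1\lambda)=1/a(t)\le1/\alpha_0$. In both cases,

$$
W_r(\mu_m,\mu)\le\Gamma\int_0^1\|(b-b_m)(X_t,t)\|_{L_r}\,dt. \tag{A.9}
$$

*Step 3: averaging.* For (i), take $\theta=\vartheta/r$. The measure $\pi$ is the conditional law of $X_1$ given $X_t=x$. Jensen's and Hölder's inequalities give

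$$
\mathbb E\Psi_\theta(X_t,t)^r\le m^{-\vartheta}\,\mathbb E\Big(\frac{f(X_1)}{Q_\tau f(X_t)}\Big)^\vartheta\le m^{-\vartheta}\,\|f(X_1)^\vartheta\|_{L_\rho}\Big(\mathbb E\frac1{Q_\tau f(X_t)}\Big)^\vartheta .
$$

The last expectation equals one by Section 2.1, and $\|f(X_1)^\vartheta\|_{L_\rho}=e^{\vartheta D_\rho}$. With (A.8) and (A.9), this proves (i).

For (ii), take $\theta=1$. The function $\log\omega$ is $\ell$-Lipschitz and $\int\log\omega\,dq\le0$. Gaussian concentration gives $\Psi_1=m^{-1}\int\omega^2dq\le e^{2\ell^2}/m$ for all $x$ and $t$. Apply (A.8) and (A.9) again. ∎

### A.10 Proof of Theorem 4.6

Here $L=A=\alpha-1$, $\beta=0$ and $d=\mathcal O(p)$. By Theorem 4.3, it suffices to prove both statements for $\mu_m$.

**Part (i).** The ratio $D_\rho/p$ does not depend on $p$, and it tends to $\mathcal I(1/\alpha)$ as $\rho\downarrow1$. Choose $\rho>1$ with $D_\rho/p<c$ and apply Theorem 4.5(i).

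**Part (ii).** For $\theta\in(0,1]$ we have $(\sum_jg(y_j))^\theta\le\sum_jg(y_j)^\theta$. Jensen's inequality and a Gaussian integral then give

$$
U_m(x,t)\ge\log m-\frac{\log m}\theta+\frac p{2\theta}\log(1+A\theta\tau)+\frac{A\|x\|^2}{2(1+A\theta\tau)}. \tag{A.10}
$$

Keeping only the largest term of the sum gives

$$
U_m(0,t)\le\log m+\frac{A\tau}2\,\mathbb E\min_j\|Z_j\|^2. \tag{A.11}
$$

If $c>0$, let $y\in(1/\alpha,1)$ solve $\mathcal I(y)=c$. If $c=0$, fix any $y\in(1/\alpha,1)$. Put $t_*=1-(1/y-1)/A\in(0,1)$. We claim that

$$
U_m(x,t)-U_m(0,t)\ge\frac{Ay}2\|x\|^2-o(p),\qquad\text{uniformly in }x\in\mathbb R^p,\ t\le t_*. \tag{A.12}
$$

Suppose first that $c>0$. Take $\theta=(1/y-1)/(A\tau)\in[1-t_*,1]$, so that $1+A\theta\tau=1/y$. The right side of (A.10) becomes

$$
\log m+\frac{A\tau y}2\,p+\frac{Ay}2\|x\|^2+o(p).
$$

For $y'\in(y,1)$, Cramér's theorem gives $\mathbb P(\|Z\|^2\le y'p)=e^{-p\mathcal I(y')+o(p)}$, and $\mathcal I(y')<c$. Therefore

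$$
\mathbb E\min_j\|Z_j\|^2\le y'p+p\,\mathbb P\Big(\min_{j\ge2}\|Z_j\|^2>y'p\Big)=y'p+o(p).
$$

Letting $y'\downarrow y$ and using (A.11) gives (A.12).

Suppose now that $c=0$. Choose $\theta\to0$ slowly enough that $\log m=o(p\theta)$. For large $p$, the right side of (A.10) is at least $\log m+A\tau p/2+Ay\|x\|^2/2-o(p)$. The right side of (A.11) is at most $\log m+A\tau p/2$. This gives (A.12) again.

Convexity turns (A.12) into a bound on the drift. By Theorem 4.2(i),

$$
x^\top\nabla U_m(x,t)\ge U_m(x,t)-U_m(0,t)+\frac{\lambda(t)}2\|x\|^2 .
$$

Also $\nabla U_m(0,t)=0$ by symmetry, so $x^\top\nabla U_m(x,t)\ge\lambda(t)\|x\|^2$ for all $t$. Observe that $Ay>\lambda(t)$ exactly when $t<t_*$. Setting $\tilde\lambda=\max\{\lambda,(\lambda+Ay)/2\}$, we conclude that

$$
x^\top\nabla U_m(x,t)\ge\tilde\lambda(t)\|x\|^2-o(p),\qquad\text{uniformly in }x\text{ and }t\in[0,1].
$$

By Itô's formula, $v(t)=\mathbb E\|X_t^{m}\|^2/p$ satisfies $v'\le1+o(1)-2\tilde\lambda v$ and $v(0)=0$. Hence

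$$
\limsup_{p\to\infty}v(1)\le\int_0^1e^{-2\int_t^1\tilde\lambda}\,dt<\int_0^1e^{-2\int_t^1\lambda}\,dt=\frac1\alpha .
$$

Since $p^{-1/2}W_2(\mu_m,\mu)\ge\alpha^{-1/2}-v(1)^{1/2}$, part (ii) follows. ∎
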